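# Generic Well-Posedness in Classes of Lower Semicontinuous Optimization Problems

Claude

*Autonomous unpublished manuscript*

We study the problem of minimizing a function $f$ over a set $A$. Here $A$ is a non-empty closed subset of a complete metric space $X$, and $f\colon X\to\mathbb R$ is lower semicontinuous and bounded from below. Both data vary, the set in the Hausdorff metric. Revalski [11, Theorem 1.8] proved that the well-posed pairs $(A,f)$ contain a dense $G_\delta$-set when $f$ ranges over the *continuous* functions with the uniform metric. For lower semicontinuous functions he obtained only denseness [11, Corollary 1.5].

We replace continuity by a condition on $f$ which is necessary and sufficient. This is done in every complete metric space, for every complete class of functions that admits small bump perturbations (Definition 1.2), and for each of the three notions of well-posedness considered in [11]. For the class of all lower semicontinuous functions bounded from below it follows that:

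- all three kinds of well-posedness are generic if $X$ is compact;
- Tykhonov well-posedness is generic if $X$ is separable, and more generally if the density of $X$ is less than the bounding number $\mathfrak b$.

If $X$ is connected, then compactness is necessary for each of the two stronger notions, and the bound on the density is necessary for the Tykhonov one.

Generic and porosity results for a fixed feasible set can be found in [3, 4, 5]. For constrained problems under various topologies on the data see [7, 8, 9] and [15, Chapter 4], and for the relations between the notions of well-posedness see [12]. To our knowledge, the characterizations below do not appear in this literature.

## 1. Notations, Definitions and Main Result

Throughout, $(X,p)$ is a non-empty complete metric space. Passing to $\min\{p,1\}$, we assume $p\le1$. Open and closed balls in any metric space are written $B(x;r)$ and $B[x;r]$. We put $\operatorname{gap}(A,S)=\inf\{p(x,y):x\in A,\ y\in S\}$, with $\inf\emptyset=+\infty$. A set is *$t$-separated* if its distinct points are at distance at least $t$.

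As in [11], $\mathscr F(X)$ is the complete space of non-empty closed subsets of $X$ with the Hausdorff metric $p_H$. Further, $\mathscr B(X)$ is the space of real-valued lower semicontinuous (l.s.c.) functions bounded from below, and $C_b(X)$ consists of its continuous members. We write $\|f-h\|=\sup_X|f-h|$ and give $\mathscr B(X)$ the complete metric $\min\{1,\|f-h\|\}$. A property is *generic* in a complete metric space if it holds on a residual set, that is, on a set containing a dense $G_\delta$-set.

For $t>0$ let
$$L_{A,f}(t)=\{x\in X: f(x)\le \inf\nolimits_A f+t,\ p(x,A)\le t\}.$$

**Definition 1.1** ([11]). A problem $(A,f)\in\mathscr F(X)\times\mathscr B(X)$ is

- *Tykhonov well-posed* if it has a unique solution and all minimizing sequences in $A$ converge to it;
- *well-posed* if $\operatorname{diam}L_{A,f}(t)\to0$ as $t\to0$;
- *Hadamard well-posed* if it has a unique solution $x_0$, and $x_k\to x_0$ whenever $(A_k,f_k)\to(A,f)$ in $\mathscr F(X)\times\mathscr B(X)$ and $x_k\in\operatorname{argmin}_{A_k}f_k$.

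By Cantor's intersection theorem, the first property is equivalent to $\operatorname{diam}(A\cap L_{A,f}(t))\to0$. In particular, it follows from the second.

**Definition 1.2.** A non-empty class $\mathscr P\subset\mathscr B(X)$ with a complete metric $\rho$ is *admissible* if

(i) $\rho$-convergence implies uniform convergence;

(ii) for all $f\in\mathscr P$ and $\varepsilon>0$ there is $\eta\in(0,\varepsilon)$ such that for every $z\in X$ some $g\in\mathscr P$ satisfies
$$\rho(g,f)<\varepsilon,\qquad g\le f-\eta\ \text{ on }B(z;\eta),\qquad g\ge f\ \text{ outside }B(z;\varepsilon).$$

Condition (ii) is modelled on the bump condition of Deville, Godefroy and Zizler [4]. Every non-empty closed subset of $\mathscr B(X)$ which is stable under addition of bounded Lipschitz functions is admissible. Indeed, for $\varepsilon\le1$ take $\eta=\varepsilon^2/8$ and $g=f-\frac\varepsilon4\max\{0,\varepsilon-p(\cdot,z)\}$. This covers $C_b(X)$ and $\mathscr B(X)$. The same $g$ shows that $f_0+\operatorname{Lip}(X)$ is admissible for each $f_0\in\mathscr B(X)$. Here $\operatorname{Lip}(X)$ is the space of bounded Lipschitz functions, normed by the sum of the supremum norm and the Lipschitz constant.

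**Definition 1.3.** A set $S\subset X$ is *thin* if for every $r>0$ there is $\delta>0$ such that each ball $B(x;r)$, $x\in X$, contains a point $y$ with $p(y,S)\ge\delta$. A countable union of thin sets is *$\sigma$-thin*. A set is *nowhere thin* if none of its non-empty relatively open subsets is thin.

Thinness is a uniform version of nowhere denseness. The next two lemmas relate it to generic closed sets. For compact subsets of a cube, a counterpart of Lemma 1.4 b) is given in [2].

**Lemma 1.4.** a) Subsets, closures and finite unions of thin sets are thin. A $\sigma$-thin set has empty interior.

b) If $S$ is thin, then $\{A:\operatorname{gap}(A,S)>0\}$ is open and dense in $\mathscr F(X)$. Hence a generic $A\in\mathscr F(X)$ misses a given $\sigma$-thin set.

c) If $S$ is nowhere dense and not thin, then for every sufficiently small $r>0$ there are points $x_k$ with $p(x_k,x_l)\ge5r$ for $k\ne l$ and
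$$p(y,S)<\min\{r,1/k\}\quad\text{for all }y\in B(x_k;r).$$
In particular, totally bounded nowhere dense sets are thin.

**Proof.** a) Let $S_1,S_2$ be thin and $r>0$. Let $\delta_1\le r$ correspond to $S_1$ and $r/2$, and let $\delta_2$ correspond to $S_2$ and $\delta_1/2$. Applying the definition twice, we find in each ball of radius $r$ a point at distance at least $\min\{\delta_1/2,\delta_2\}$ from $S_1\cup S_2$. Subsets and closures are immediate. The last assertion follows from Baire's theorem, since thin sets are nowhere dense.

b) Openness is clear. Given $A$ and $r$, move each point of $A$ by less than $r$ to a point at distance at least $\delta$ from $S$, and take the closure.

c) There are $r_0>0$ and points $x_k$ such that $p(\cdot,S)<1/k$ on $B(x_k;r_0)$. If a subsequence converged to $x$, then $B(x;r_0/2)\subset\overline S$, which is impossible. By completeness, $(x_k)$ is not totally bounded, so it has a separated subsequence. A tail of this subsequence is as required. Finally, $p(x_k,S)\to0$, so $S$ is not totally bounded. ∎

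We use the Banach–Mazur theorem [10, Theorem 8.33]. Two players alternately choose decreasing non-empty open subsets of a topological space. A set $H$ is residual if and only if the second player can force the intersection of the chosen sets to lie in $H$.

**Lemma 1.5.** Let $K\subset X$ be nowhere thin, and let $\mathscr U\subset\mathscr F(X)$ be an open set having a member which meets $K$. Then there is a non-empty open $\mathscr V\subset\mathscr U$ such that $\{A\in\mathscr V:A\cap\overline K\neq\emptyset\}$ is residual in $\mathscr V$.

**Proof.** We start with the following observation.

$(*)$ *If $A\in\mathscr F(X)$, $z\in K$ and $p(z,A)<s$, then $B(A;4s)$ contains a non-empty open set all of whose members have gap zero with $K\cap B(z;s)$.*

Indeed, $K\cap B(z;s)$ is not thin. So there are $r>0$ and points $x_k$ such that $p(\cdot,K\cap B(z;s))<1/k$ on $B(x_k;r)$. Discarding finitely many terms, we have $p(x_k,z)<2s$. The closure $A'$ of $A\cup\{x_k:k\ge1\}$ satisfies $p_H(A',A)\le3s$. Every member of $B(A';\min\{r,s\})$ meets all the balls $B(x_k;r)$, and $(*)$ follows.

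By $(*)$ there are $z_0\in K$, $s_0>0$ and a non-empty open $\mathscr V=\mathscr V_0\subset\mathscr U$ whose members have gap zero with $K\cap B(z_0;s_0)$. We play the game in $\mathscr V$.

Suppose that the members of $\mathscr V_n$ have gap zero with $K\cap B(z_n;s_n)$, and that the first player chooses $\mathscr W\subset\mathscr V_n$. Take $A\in\mathscr W$ and $s_{n+1}\le s_n/2$ with $B(A;4s_{n+1})\subset\mathscr W$. Take $z_{n+1}\in K\cap B(z_n;s_n)$ with $p(z_{n+1},A)<s_{n+1}$. The second player answers with the set $\mathscr V_{n+1}$ which $(*)$ gives for $A,z_{n+1},s_{n+1}$.

The sequence $(z_n)$ converges to some $z\in\overline K$. Every $A\in\bigcap\mathscr V_n$ satisfies $p(z_n,A)\le s_n$ for all $n$, and so contains $z$. ∎

Now we define the sets that measure the failure of continuity. For $f\in\mathscr B(X)$, $x\in X$ and $n\ge1$ put
$$S_n(f,x)=\{y\in B(x;1/n): f(y)<f(x)+1/n\},$$
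$$\Delta_n(f)=\{x: f(x)\le n\text{ and }S_n(f,x)\text{ is }\sigma\text{-thin}\},\qquad \Delta(f)=\bigcup_n\Delta_n(f),$$
$$\Gamma_n(f)=\{x: f(x)\le n\text{ and }S_n(f,x)\text{ has empty interior}\}.$$
Clearly $\Delta_n(f)\subset\Gamma_n(f)$, and all these sets are empty when $f$ is continuous. Recall that the continuity points of any $f\in\mathscr B(X)$ are dense in $X$ (see [6]).

**Lemma 1.6.** Let $f\in\mathscr B(X)$.

a) Each $\Gamma_n(f)$ is nowhere dense.

b) If $\Delta(f)$ is $\sigma$-thin, $O\subset X$ is open and $t\in\mathbb R$, then $K=\{x\in O\setminus\Delta(f):f(x)<t\}$ is nowhere thin.

**Proof.** a) Each continuity point has an open neighbourhood $W$ whose diameter, and on which the oscillation of $f$, are less than $1/n$. Then $W\subset S_n(f,x)$ for all $x\in W$, so $W$ misses $\Gamma_n(f)$.

b) Let $W$ be a neighbourhood of $x\in K$. For large $n$ we have $f(x)\le n$ and $S_n(f,x)\setminus\Delta(f)\subset K\cap W$. Since $x\notin\Delta_n(f)$, the set $S_n(f,x)$ is not $\sigma$-thin. Hence neither is $K\cap W$. ∎

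**Theorem 1.7.** Let $X$ be a complete metric space and $\mathscr P$ an admissible class. In the space $\mathscr F(X)\times\mathscr P$:

(T) Tykhonov well-posedness is generic if and only if $\Delta(f)$ is $\sigma$-thin for every $f\in\mathscr P$;

(W) well-posedness is generic if and only if $\Delta_n(f)$ is thin for every $f\in\mathscr P$ and every $n$;

(H) Hadamard well-posedness is generic if and only if $\Gamma_n(f)$ is thin for every $f\in\mathscr P$ and every $n$.

**Proof.** *Step 1. Sufficiency.* For $\varepsilon>0$ let $D_\varepsilon$ be the set of pairs $(A,h)\in\mathscr F(X)\times\mathscr P$ for which some ball of radius $\varepsilon$ contains

- in case (T), a set $A\cap L_{A,h}(t)$ with $t>0$;
- in case (W), a set $L_{A,h}(t)$ with $t>0$;
- in case (H), a set $L_{A,h}(t)$ with $t>0$, together with the solutions of all problems in some neighbourhood of $(A,h)$ in $\mathscr F(X)\times\mathscr B(X)$.

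The pairs in $\bigcap_m D_{1/m}$ are well-posed in the respective sense. By the Banach category theorem [10, Theorem 8.29], it suffices to show that every non-empty open set $B(A_0;r)\times\mathscr O$ has a non-empty open subset in which $D_\varepsilon$ is residual.

Fix $f\in\mathscr O$. Apply (ii) with a number $\varepsilon'\le\varepsilon$ such that $B(f;\varepsilon')\subset\mathscr O$, and let $\eta$ be the resulting constant. We shall find $z\in X$, $v\in\mathbb R$, $\tau\ge0$, a non-empty open $\mathscr V\subset B(A_0;r)$ and a residual subset $\mathscr R$ of $\mathscr V$ such that for all $A\in\mathscr R$
$$f(x)\le v+\eta/4\quad\text{for some }x\in A\cap B(z;\eta),\tag{1.1}$$
$$f(x)\ge v\quad\text{whenever }p(x,A)\le\tau\text{ and }x\notin B(z;\varepsilon).\tag{1.2}$$
Moreover, we shall have $\tau>0$ in cases (W) and (H), and $\mathscr R=\mathscr V$ in case (H).

This is enough. Let $g\in\mathscr O$ be given by (ii) for the point $z$. Let $A\in\mathscr R$, and let $h\in\mathscr B(X)$ satisfy $\|h-g\|<\eta/8$. Then $\inf_Ah<v-5\eta/8$ by (1.1), while $h>v-\eta/8$ at the points described in (1.2). Therefore
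$$\{x:p(x,A)\le\tau,\ h(x)\le\inf\nolimits_Ah+\eta/2\}\subset B(z;\varepsilon).$$
So $D_\varepsilon$ contains $\mathscr R\times\mathscr O'$, where $\mathscr O'=\{h\in\mathscr O:\|h-g\|<\eta/8\}$. The set $\mathscr O'$ is non-empty, and it is open by (i).

It remains to arrange (1.1) and (1.2). Note that $\Delta(f)$ is $\sigma$-thin in all three cases.

*Case (T).* Put $\tau=0$ and $O=\{x:p(x,A_0)<r\}$. Let $v$ be the infimum of $f$ on the non-empty set $O\setminus\Delta(f)$, and choose $z$ in this set with $f(z)<v+\eta/4$. The set
$$K=\{x\in B(z;\eta/2)\setminus\Delta(f): f(x)<v+\eta/4\}$$
contains $z$ and is nowhere thin, and $A_0\cup\{z\}\in B(A_0;r)$. By Lemmas 1.5 and 1.4 b), there is a non-empty open $\mathscr V\subset B(A_0;r)$ in which the sets that meet $\overline K$ and miss $\Delta(f)$ form a residual set $\mathscr R$. Lower semicontinuity gives (1.1), and the inclusion $A\subset O\setminus\Delta(f)$ gives (1.2).

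*Cases (W) and (H).* Write $\Lambda_n$ for $\Delta_n(f)$ and $\Gamma_n(f)$ respectively. Take a continuity point $w$ of $f$ with $p(w,A_0)<r/4$, and $s\in(0,r/4)$ such that $f<f(w)+1$ on $B(w;s)$. Fix $n\ge f(w)+2$ with $1/n<\min\{r/4,\eta/8\}$. By Lemma 1.4 b) there are $A_1\in\mathscr F(X)$ and $\delta\in(0,1/n)$ with
$$p_H(A_1,A_0\cup\{w\})<s,\qquad \operatorname{gap}(A_1,\Lambda_n)>\delta.$$
Put $O=\{x:p(x,A_1)<\delta\}$ and $v=\inf_Of$. Since $A_1$ meets $B(w;s)$, we have $v<f(w)+1$. Choose $z\in O$ with $f(z)<v+\min\{1,\eta/8\}$. Then $f(z)\le n$ and $z\notin\Lambda_n$.

In case (W) the set $K=S_n(f,z)\setminus\Delta(f)$ is therefore non-empty, and it is nowhere thin by Lemma 1.6 b). In case (H) let $K$ be the interior of $S_n(f,z)$, which is non-empty. In both cases $\overline K\subset B(z;\eta)$ and $f\le v+\eta/4$ on $\overline K$.

Pick $y\in K$ and put $A_2=A_1\cup\{y\}$. Then $p_H(A_2,A_0)<\delta+1/n+s+r/4<r$. Choose $\tau\in(0,\delta/2)$ with $B(A_2;\tau)\subset B(A_0;r)$, and in case (H) also with $B(y;\tau)\subset K$.

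Let $A\in B(A_2;\tau)$ and $p(x,A)\le\tau$. Then $p(x,A_2)<\delta$. So either $x\in O$, or $p(x,z)<\delta+1/n<\varepsilon$. This proves (1.2). To obtain (1.1), apply Lemma 1.5 to $K$ and $B(A_2;\tau)$ in case (W), and take $\mathscr R=\mathscr V=B(A_2;\tau)$ in case (H).

*Step 2. Preparation for necessity.* Suppose that the condition in (T), (W) or (H) fails for some $f\in\mathscr P$. Then for some $n$, respectively, $\Delta_n(f)$ is not $\sigma$-thin, $\Delta_n(f)$ is not thin, or $\Gamma_n(f)$ is not thin. Put $\varepsilon=1/n$.

The function $f$ is bounded on the set in question. We split that set into finitely many pieces according to the values of $f$. This gives a number $c$ and a subset $E$ such that
$$c\le f<c+\varepsilon/4\quad\text{on }E,$$
where $E$ is not $\sigma$-thin in case (T) and not thin in the other two cases. Put
$$Y(x)=\{y\in B(x;\varepsilon/2):f(y)<c+\varepsilon\}.$$
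If $p(x,E)<\varepsilon/2$, then $Y(x)\subset S_n(f,e)$ for some $e\in E$. For such $x$ the set $Y(x)$ is thus $\sigma$-thin in cases (T) and (W), and has empty interior in case (H).

*Step 3. Necessity in (W) and (H).* The set $E$ is nowhere dense by Lemma 1.6 a). Take $r\le\varepsilon/4$ and points $x_k$ as in Lemma 1.4 c) for $E$, and let $A_0=\{x_k:k\ge1\}$. Consider the non-empty open set of pairs $(A,h)$ with
$$p_H(A,A_0)<r,\qquad\|h-f\|<\varepsilon/8.$$
Such an $A$ lies in $\bigcup_kB(x_k;r)$ and meets each of these balls. Hence there are points $y_k\in E\cap B(x_k;2r)$ with
$$p(y_k,A)<1/k,\qquad h(y_k)<c+3\varepsilon/8.$$
They are at mutual distances greater than $r$.

In case (W), a generic $A$ misses the $\sigma$-thin set $\bigcup_kY(x_k)$, and then $\inf_Ah\ge c+7\varepsilon/8$. Each $L_{A,h}(t)$ then contains all but finitely many $y_k$, so $(A,h)$ is not well-posed. Thus the pairs that are not well-posed are residual in a non-empty open set.

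In case (H) we show that no pair in our open set is Hadamard well-posed. Let $x^*$ be a solution of $(A,h)$, say $x^*\in B(x_j;r)$, and let $0<t<\varepsilon/2$. Take a maximal $t$-separated subset of $A\cap B(x_j;r)$. Move each of its points by less than $t/3$ to a point of $B(x_j;r)\setminus Y(x_j)$. The resulting set $N$ is $t/3$-separated, hence closed, and $h>c+7\varepsilon/8$ on $N$. Choose $k\ne j$ with $1/k<t$ and put
$$A_t=(A\setminus B(x_j;r))\cup N\cup\{y_k\}.$$
Then $A_t\in\mathscr F(X)$ and $p_H(A_t,A)\le2t$.

Choose $w_t\in A_t$ with $h(w_t)\le\inf_{A_t}h+t$. Since $y_k\in A_t$, we have $h(w_t)<c+7\varepsilon/8$. So $w_t\notin N$, and therefore $p(w_t,x^*)>2r$. Let $h_t\in\mathscr B(X)$ be obtained from $h$ by lowering its value at $w_t$ by $t$. Then $w_t\in\operatorname{argmin}_{A_t}h_t$ and $(A_t,h_t)\to(A,h)$ as $t\to0$, but $w_t\not\to x^*$.

*Step 4. Necessity in (T).* Let $G_1,G_2,\dots$ be dense open subsets of $\mathscr F(X)\times\mathscr P$. We construct a pair in $\bigcap G_k$ with a minimizing sequence that is not Cauchy. The use of a countable tree of positions is inspired by Scheepers' proof [13] of Telgársky's theorem on the Menger game.

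For each finite sequence $u$ of positive integers, of length $|u|$, we shall choose $(A_u,f_u)\in\mathscr F(X)\times\mathscr P$ and $r_u>0$. With these we associate
$$\mathscr W_u=B(A_u;r_u)\times B(f_u;r_u),\qquad U_u=\{x:p(x,A_u)<r_u\},$$
$$v_u=\sup\bigl\{t:\{x\in U_u:f_u(x)<t\}\text{ is }\sigma\text{-thin}\bigr\},\qquad Z_u=\{x\in U_u:f_u(x)<v_u\}.$$
The number $v_u$ is finite, because $f_u$ is bounded from below and $U_u$ is not $\sigma$-thin. The set $Z_u$ is $\sigma$-thin, and we fix thin sets $Z_{u,j}$ with $Z_u=\bigcup_{j\ge1}Z_{u,j}$.

Let $A_\emptyset=\overline E$ and $f_\emptyset=f$. Take $r_\emptyset\le\varepsilon/2$ so small that $\|h-f\|<\varepsilon/8$ for all $h\in B(f;r_\emptyset)$.

Suppose the choice is made for $u$ and its initial segments. Let $T_u$ be the thin set $\bigcup Z_{u',j}$, where $u'$ runs over the initial segments of $u$, including $u$, and $j\le|u|+1$. For $m\ge1$ put
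$$C_{u,m}=\{x:p(x,A_u)\le(1-1/m)r_u\}.$$
Write $um$ for $u$ followed by $m$. By Lemma 1.4 b) we can choose $(A_{um},f_{um})\in G_{|u|+1}$ with
$$p_H(A_{um},C_{u,m})<\frac{r_u}{2m},\qquad\rho(f_{um},f_u)<\frac{r_u}2,\qquad\operatorname{gap}(A_{um},T_u)>0.$$
Then choose $r_{um}<r_u/(2m)$ so small that
$$\overline{\mathscr W_{um}}\subset G_{|u|+1},\qquad U_{um}\cap T_u=\emptyset,\qquad \|h-f_{um}\|\le\frac1{|u|+1}\ \text{ for }h\in B(f_{um};r_{um}).$$
The triangle inequality gives $\overline{\mathscr W_{um}}\subset\mathscr W_u$ and $U_{um}\subset U_u$.

Consider a branch $u_0=\emptyset,u_1,u_2,\dots$ of the tree. By completeness, $\bigcap_k\mathscr W_{u_k}$ consists of one pair $(A,h)$, which belongs to $\bigcap_kG_k$. Since $p_H(A,A_{u_k})<r_{u_k}\to0$, we have $A=\bigcap_kU_{u_k}$. Hence $A$ misses every $T_{u_k}$, and so every $Z_{u_k}$. Consequently
$$\|h-f_{u_k}\|\le1/k,\qquad \inf\nolimits_Ah\ge v_{u_k}-1/k\qquad(k\ge1).\tag{1.3}$$

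To select the branch we need the following fact. For every $u$ and every infinite set $Q$ of positive integers,
$$N(u,Q)=U_u\setminus\bigcup_{m\in Q}U_{um}\quad\text{is }\sigma\text{-thin}.\tag{1.4}$$
It suffices to show that $N=N(u,Q)\cap C_{u,j}$ is thin for each $j$. Given $r>0$, take $m\in Q$ with $m\ge j$ and $r_u/m<r$. Let $x\in X$. If $p(x,N)<r/2$, then, since $N\subset C_{u,m}$, there is $y\in A_{um}\cap B(x;r)$. As $N$ misses $U_{um}$, we have $p(y,N)\ge r_{um}$. So $\delta=\min\{r/2,r_{um}\}$ works for all $x$, and (1.4) is proved.

Call a finite set $F\subset X$ *persistent* if $Q(u,F)=\{m:F\subset U_{um}\}$ is infinite whenever $F\subset U_u$. The empty set is persistent. Suppose that $F$ is persistent and $F\cup\{x\}$ is not. Then $x\in N(u,Q(u,F)\setminus\{1,\dots,l\})$ for some $l$ and some $u$ with $F\subset U_u$. By (1.4), a persistent set therefore remains persistent after adding any one point outside a certain $\sigma$-thin set.

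Since $E$ is not $\sigma$-thin, there is $x_0\in E\setminus\bigcup_uZ_u$ such that $\{x_0\}$ is persistent. Suppose that $u_{k-1}$ and a persistent set $F=\{x_0,\dots,x_{k-1}\}\subset U_{u_{k-1}}$ have been chosen. Let $u_k$ be an immediate successor of $u_{k-1}$ with $F\subset U_{u_k}$. As $x_0\notin Z_{u_k}$,
$$v_{u_k}\le f_{u_k}(x_0)<c+3\varepsilon/8.$$
The set $\{x\in U_{u_k}:f_{u_k}(x)<v_{u_k}+\varepsilon/(4k)\}$ is not $\sigma$-thin. The sets $Y(x_i)$, $i<k$, are $\sigma$-thin, because $x_i\in U_\emptyset$. So the former set contains a point $x_k\notin\bigcup_{i<k}Y(x_i)$ such that $F\cup\{x_k\}$ is persistent. We have
$$f(x_k)<f_{u_k}(x_k)+\varepsilon/8<c+\varepsilon,$$
and hence $p(x_k,x_i)\ge\varepsilon/2$ for all $i<k$.

Let $(A,h)$ correspond to the branch so obtained. All the $x_k$ lie in $\bigcap_lU_{u_l}=A$, and (1.3) gives
$$h(x_k)\le\inf\nolimits_Ah+\frac2k+\frac\varepsilon{4k}.$$
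Thus $(x_k)$ is an $\varepsilon/2$-separated minimizing sequence, and $(A,h)$ is not Tykhonov well-posed. ∎

A function $f$ is *quasi-continuous* if each ball $B(x;\varepsilon)$ contains a non-empty open set on which $|f-f(x)|<\varepsilon$.

**Corollary 1.8.** Let $\mathscr P$ be admissible, and suppose that each $f\in\mathscr P$ is quasi-continuous or has compact sublevel sets. Then all three kinds of well-posedness are generic in $\mathscr F(X)\times\mathscr P$.

**Proof.** For quasi-continuous $f$ the sets $\Gamma_n(f)$ are empty. If the sublevel sets of $f$ are compact, then $\Gamma_n(f)$ is totally bounded and nowhere dense, hence thin. ∎

For $\mathscr P=C_b(X)$ we recover Theorem 1.8 of [11]. The corollary applies equally to the class of all quasi-continuous members of $\mathscr B(X)$, and to the class of all members with compact sublevel sets when it is non-empty.

For continuous functions, well-posedness and Hadamard well-posedness coincide [11, Proposition 1.6]. For l.s.c. functions they may differ even generically.

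**Example 1.9.** Let $X$ be the space of sequences $(x(i))_{i\ge0}$ of non-negative integers, with $p(x,y)=2^{-i}$, where $i$ is the first index at which $x$ and $y$ differ. Put
$$C=\{x:\text{whenever }x(i)=0,\text{ there is }j<i\text{ with }x(j)\ge i\}.$$
This set is non-empty and closed. It is nowhere dense, since any finite string can be continued by many ones and then a zero.

Let $u$ be an initial string of a member of $C$, and let $k>|u|$. Any string of length $k+1$ beginning with $uk$, continued by ones, belongs to $C$. So the members of $C$ beginning with $u$ are $2^{-k}$-dense in a ball whose radius does not depend on $k$. Hence $C$ is nowhere thin. By Baire's theorem, none of its non-empty relatively open subsets is $\sigma$-thin.

Let $f_0=-\mathbf 1_C$ and $\mathscr P=f_0+\operatorname{Lip}(X)$. Then $\Delta(f)=\emptyset$ for all $f\in\mathscr P$, whereas $\Gamma_1(f_0)=C$. So well-posedness is generic in $\mathscr F(X)\times\mathscr P$, but Hadamard well-posedness is not.

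## 2. The case of all lower semicontinuous functions

We turn to the class $\mathscr B(X)$ itself. Let $\operatorname{dens}X$ be the least cardinality of a dense subset of $X$. A family of functions $\mathbb N\to\mathbb N$ is *bounded* if a single function eventually dominates each of its members. The *bounding number* $\mathfrak b$ is the least cardinality of an unbounded family. It is a regular cardinal with $\aleph_1\le\mathfrak b\le2^{\aleph_0}$, and both $\mathfrak b=\aleph_1$ and $\mathfrak b>\aleph_1$ are consistent with ZFC (see [1]).

**Theorem 2.1.** Let $X$ be a complete metric space.

a) If $X$ is compact, then well-posedness and Hadamard well-posedness are generic in $\mathscr F(X)\times\mathscr B(X)$. If $X$ is connected and not compact, then neither is generic.

b) If $\operatorname{dens}X<\mathfrak b$, in particular if $X$ is separable, then Tykhonov well-posedness is generic in $\mathscr F(X)\times\mathscr P$ for every admissible $\mathscr P$, including $\mathscr B(X)$. If $X$ is connected and $\operatorname{dens}X\ge\mathfrak b$, then it is not generic in $\mathscr F(X)\times\mathscr B(X)$.

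The positive half of b) rests on the following lemma. Its proof begins with the construction from Stone's paracompactness theorem [14].

**Lemma 2.2.** Let $\operatorname{dens}X<\mathfrak b$. If every point of $E\subset X$ has an open neighbourhood whose intersection with $E$ is $\sigma$-thin, then $E$ is $\sigma$-thin.

**Proof.** Well-order these neighbourhoods as $(O_i)$ and put
$$W_{i,j}=\Bigl\{x\in E\setminus\bigcup_{i'<i}O_{i'}:\ p(x,X\setminus O_i)\ge1/j\Bigr\}.$$
These sets are $\sigma$-thin and cover $E$. For fixed $j$ their mutual gaps are at least $1/j$. Decomposing each of them into countably many thin sets, we reduce the lemma to the following claim: if $(T_i)_{i\in I}$ are non-empty thin sets with mutual gaps at least $c>0$, then their union is $\sigma$-thin.

Choose $\varphi_i\colon\mathbb N\to\mathbb N$ so that every ball of radius $1/k$ contains a point at distance at least $1/\varphi_i(k)$ from $T_i$. Since $|I|\le\operatorname{dens}X<\mathfrak b$, one function eventually dominates all the $\varphi_i$. Each $\varphi_i$ is then dominated everywhere by one of the countably many finite modifications of that function.

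So it suffices to show that $T=\bigcup\{T_i:\varphi_i\le\psi\}$ is thin for a fixed $\psi$. Let $1/k<c/4$ and $x\in X$. The ball $B(x;c/2)$ meets at most one $T_i$. Hence $B(x;1/k)$ contains a point at distance at least $\min\{1/\psi(k),c/4\}$ from $T$. ∎

**Proof of Theorem 2.1.** The positive half of a) is contained in Corollary 1.8.

For the positive half of b), let $f\in\mathscr B(X)$. The set $\Delta(f)$ is a countable union of sets of the form
$$E=\{x\in\Delta_n(f):c\le f(x)<c+1/n\}.$$
For $x\in E$, the set $E\cap B(x;1/n)$ lies in the $\sigma$-thin set $S_n(f,x)$. By Lemma 2.2, $\Delta(f)$ is $\sigma$-thin, and Theorem 1.7 (T) applies.

For the negative halves, let $X$ be connected with more than one point, and put $r_0=\frac13\operatorname{diam}X$. By connectedness, every sphere of radius at most $r_0$ is non-empty. We deduce the following.

$(**)$ *If $0<t\le r_0$, $N$ is $t$-separated and $y\in X$, then there is $y'\in B(y;t/2)$ with $p(y',N)\ge t/4$.*

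If $p(y,N)\ge t/4$, take $y'=y$. Otherwise take $x\in N\cap B(y;t/4)$ and any $y'$ with $p(y',x)=t/4$. By $(**)$, separated sets are thin.

Suppose that $X$ is not compact. There are $r>0$ and an infinite $5r$-separated set $\{x_k:k\ge1\}$. Let $C$ be the union over $k$ of maximal $1/k$-separated subsets of $B(x_k;r)$. Then $C$ is closed and $\sigma$-thin. It is not thin, because $p(\cdot,C)<1/k$ on $B(x_k;r)$. For $f=-\mathbf 1_C\in\mathscr B(X)$ we have $C\subset\Delta_1(f)\subset\Gamma_1(f)$. So the conditions in (W) and (H) both fail, and a) is proved.

Now suppose that $\operatorname{dens}X\ge\mathfrak b$. The union of maximal $1/j$-separated sets, $j\ge1$, is dense, and $\mathfrak b$ is regular and uncountable. Hence for some $r\in(0,r_0]$ there is a $5r$-separated set $\{x_\alpha:\alpha<\mathfrak b\}$ of cardinality $\mathfrak b$. Fix an unbounded family $\{\varphi_\alpha:\alpha<\mathfrak b\}$, and for $k\ge1$ a maximal $2^{1-k}r$-separated set $N_k\subset X$. Define
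$$\delta_\alpha(0)=r,\qquad\delta_\alpha(k)=\min\{\delta_\alpha(k-1)/8,\ 1/\varphi_\alpha(k)\},$$
$$C_\alpha=\{x\in B[x_\alpha;r]:p(x,N_k)\ge\delta_\alpha(k)\text{ for all }k\ge1\}.$$
Each $C_\alpha$ is closed. It is thin, since every ball of radius $2^{1-k}r$ meets $N_k$. The mutual gaps of the $C_\alpha$ are at least $3r$. Therefore $C=\bigcup_\alpha C_\alpha$ is closed, and $f=-\mathbf 1_C$ satisfies $C\subset\Delta_n(f)$ as soon as $1/n<3r$. By Theorem 1.7 (T), it remains to prove that $C$ is not $\sigma$-thin.

Let $T_1\subset T_2\subset\cdots$ be thin sets. Put $\tau_0=r$. Choose $\tau_k\in(0,\tau_{k-1}/16]$ so that every ball of radius $\tau_{k-1}/16$ contains a point at distance at least $2\tau_k$ from $T_k$. By unboundedness there is $\alpha$ such that $\delta_\alpha(k)\le\tau_k$ for infinitely many $k$. Starting from $y_0=x_\alpha$ and $t_0=r$, we construct decreasing balls $B[y_k;t_k]$ with
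$$\max\{\tau_k,\delta_\alpha(k)\}\le t_k\le8^{-k}r.$$

Let $t=t_{k-1}$. The set $N_k$ is $t$-separated, so $(**)$ gives $y'\in B(y_{k-1};t/2)$ with $p(y',N_k)\ge t/4$. The ball $B[y';t/8]$ lies in $B[y_{k-1};t]$, and its points are at distance at least $t/8\ge\delta_\alpha(k)$ from $N_k$. There are two cases.

1) If $\delta_\alpha(k)>\tau_k$, put $y_k=y'$ and $t_k=t/8$.

2) If $\delta_\alpha(k)\le\tau_k$, choose $y_k\in B(y';\tau_{k-1}/16)$ with $p(y_k,T_k)\ge2\tau_k$, and put $t_k=\tau_k$. Then $B[y_k;t_k]$ lies in $B[y';t/8]$ and misses $T_k$.

In both cases the bounds on $t_k$ hold. The common point of the balls belongs to $C_\alpha$. It lies outside infinitely many $T_k$, and hence outside all of them. So $C\not\subset\bigcup_kT_k$. ∎

**Corollary 2.3.** Let $X$ be a non-empty closed convex subset of a Banach space. In $\mathscr F(X)\times\mathscr B(X)$, well-posedness is generic if and only if $X$ is compact, and the same holds for Hadamard well-posedness. Tykhonov well-posedness is generic if and only if $\operatorname{dens}X<\mathfrak b$.

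**Remark 2.4.** The denseness result [11, Corollary 1.5] thus cannot be strengthened to genericity even for $X=\mathbb R$. The Tykhonov form of the generic result [11, Corollary 1.9] does extend to $\mathscr B(X)$ for every separable complete metric space $X$. That extension fails for $X=\ell_\infty$, whose density is $2^{\aleph_0}$. For the Hilbert space of density $\aleph_1$ it is equivalent to $\mathfrak b>\aleph_1$, and so is independent of ZFC.
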